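# The Capacity Required to Fit a Dataset: A Trichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much information a learning algorithm must transfer from a dataset to its model in order to make no more training errors than the best hypothesis in a given binary class. On $n$ examples, the least sufficient capacity is bounded for finite classes, is $\Theta(\log n)$ for infinite classes of finite Littlestone dimension, and is exactly $n$ bits for all other classes. For noise-free labels and Littlestone dimension $d$ we prove the bound $d\log n+O(\log\log n)$, whose leading term is optimal. As a consequence, every computable algorithm that fits an infinite class overfits in the information-theoretic sense.

**Keywords:** underfitting, overfitting, algorithm capacity, Littlestone dimension

## 1 INTRODUCTION

A learning algorithm has to take something from its training data. If it takes too little it cannot fit the data, and if it takes too much it may record accidents of the sample in place of the signal. Bashir et al. [5] measure what is taken by the mutual information $I(G;D)$ between model and dataset, and call its supremum over data distributions the algorithm's *capacity*. They describe overfitting and underfitting as mismatches between capacity and dataset complexity. Since small capacity guarantees generalization [6, 19], their framework raises a basic question: how much capacity is needed in order not to underfit?

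Partial answers are known. Algorithms that must output a consistent member of the class can need unbounded information even for thresholds [6, 15], and Livni and Moran [11] extended this obstruction to all accurate learners. Classes of finite Littlestone dimension have low-information learners [13, 17] and private learners with nearly linear sample complexity [8, 14], but those learners may leave training errors. Nachum et al. [15] ask for general constructions that retain as little information as possible.

Exact fitting is better understood under other measures. Conditional mutual information, which does not charge for information about a supersample, is controlled by the VC dimension [9, 18]. Divergence from a single fixed prior obeys a logarithmic-versus-linear dichotomy, whose logarithmic side contains only the classes learnable under pure differential privacy [2, 13]. For a fixed distribution, the label noise that an interpolator must store is studied in [16]. None of these results determines the capacity itself.

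This paper makes three contributions.

1. We show that the capacity required to fit a class has one of three growth rates, and we characterize the classes with each rate.
2. We construct a fitting algorithm of logarithmic capacity for every class of finite Littlestone dimension, with the best possible leading constant for noise-free labels. This is our main technical result.
3. We deduce that no computable algorithm can fit an infinite class without overfitting in the sense of [5].

Section 2 states the trichotomy. Section 3 develops our main tool, an inequality showing that a model with redundant support in the data can be guessed without seeing the data. Section 4 gives the capacity bounds, and the appendix contains the remaining proofs.

### 1.1 Algorithms and Datasets

Let $\mathcal H$ be a nonempty class of functions from a set $\mathcal X$ to $\{-1,+1\}$. As in [5], we work at finite precision. For a finite nonempty $X\subseteq\mathcal X$, a *model* is any function $g:X\to\{\pm1\}$. An *algorithm on $X$* is a stochastic map from datasets $D=(Z_1,\dots,Z_n)$, with $Z_i=(x_i,y_i)\in X\times\{\pm1\}$, to models. Its output $G$ need not belong to $\mathcal H$.

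Examples are drawn i.i.d. from a distribution $\mathcal D$. We call $\mathcal D$ *noise-free* if the label is some function of the feature, and *realizable* if that function can be taken from $\mathcal H$. We write $R(g)$ for the probability that $g$ errs under $\mathcal D$, and $m_D(g)$ for its number of errors on $D$. Let $m_D^*=\min_{h\in\mathcal H}m_D(h)$.

Capacity bounds are stated in bits, with $\log=\log_2$. Proofs use nats. Unless stated otherwise, constants in $O(\cdot)$ depend only on $\mathcal H$, and never on $X$ or $\mathcal D$.

## 2 THE CAPACITY TRICHOTOMY

We say that an algorithm avoids underfitting if it does as well on the training data as empirical risk minimization.

**Definition 1 (Required Capacity).** An algorithm $\mathcal A$ **fits** $\mathcal H$ if $m_D(G)\le m_D^*$ with probability one for every $D$. The **required capacity** of $\mathcal H$ is
$$C_{\mathcal H}(n)=\sup_{X\text{ finite}}\ \inf_{\mathcal A\text{ on }X\text{ fitting }\mathcal H}\ \sup_{\mathcal D}\ I(G;D).$$
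Restricting the last supremum to noise-free distributions defines $C^0_{\mathcal H}(n)\le C_{\mathcal H}(n)$.

**Definition 2 (Tree Growth Function).** Consider complete binary trees of depth $n$ with a point of $\mathcal X$ at each internal node, whose two outgoing edges are labeled $-1$ and $+1$. Let $\Pi^*(n)$ be the largest number of root-to-leaf paths in such a tree that are consistent with members of $\mathcal H$. The **Littlestone dimension** [10] is $d=\sup\{n:\Pi^*(n)=2^n\}$.

For finite $d$, it is known that $\Pi^*(n)\le\binom n{\le d}:=\sum_{i\le d}\binom ni$; see [7].

**Theorem 1 (Capacity Trichotomy).** *Let $\mathcal H$ have Littlestone dimension $d$.*

*(a) If $\mathcal H$ is finite, then $C_{\mathcal H}(n)\le\log|\mathcal H|$.*

*(b) If $\mathcal H$ is infinite and $d<\infty$, then both $C_{\mathcal H}(n)$ and $C^0_{\mathcal H}(n)$ are $\Theta(\log n)$. More precisely,*
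$$\log n-O(\log\log n)\ \le\ C^0_{\mathcal H}(n)\ \le\ \log\Pi^*(n)+O(\log\log n),$$
$$C_{\mathcal H}(n)\ \le\ 2\log\Pi^*(n)+O(1).$$

*(c) If $d=\infty$, then $C_{\mathcal H}(n)=C^0_{\mathcal H}(n)=n$ for every $n$.*

*For each finite $d\ge1$, some class has $C^0_{\mathcal H}(n)=d\log n\pm O(\log\log n)$.*

*Proof sketch*: For the upper bounds, we enlarge $\mathcal H$ and give each model a rank, with higher rank meaning a less specific model. The algorithm minimizes training error minus a bonus for rank, then repairs the remaining excess errors inside random noise. Low rank makes the selected model costly to describe, while high rank makes the repair costly. The two costs add up to a fixed total.

The lower bound in (b) comes from rare labels, which cost about $\log n$ bits each to fit. In (c), an algorithm of bounded capacity predicts essentially at chance on some realizable distribution, so it must store every label. The full proof is in Sections 3 and 4 and the appendix. ∎

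In case (c) the structure of the class saves nothing. Thresholds on the line require as much capacity as the class of all functions.

The theorem also corrects the proposed bound of $\log d_{VC}$ on capacity in [5, Theorem 6], whose argument passes through the logarithm of the ordinary growth function. Neither quantity bounds capacity, even for the best fitting algorithm: thresholds have VC dimension $1$ and growth function $n+1$, yet they require $n$ bits. For the best fitting algorithm and noise-free labels, the growth function bound becomes true, up to a lower-order term, when sets of points are replaced by trees.

In [5], an algorithm *overfits* if $I(G;D)>\mathbb E[C_D]$, where $C_D$ is the dataset complexity. With a universal reference machine, $C_D$ is at most a constant plus the length of any program that labels $D$ correctly.

**Corollary 1 (Fitting Forces Overfitting).** *Let $\mathcal H$ be an infinite class on $\mathbb N$. Let $\mathcal A$ be a probabilistic Turing machine that fits $\mathcal H$, and that on every dataset halts almost surely with a program for a total classifier. For every sufficiently large power of two $n$, there is a noise-free distribution under which*
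$$C_D=O(\log\log n)\ \text{ always},\qquad I(G;D)>\tfrac12\log n .$$
*If $d=\infty$, the lower bound can be raised to $n-1$. Constants here may depend on $\mathcal A$ and the reference machine.*

*Proof.* For a rational noise-free distribution on a finite set $X$, the quantity $I(G|_X;D)\le I(G;D)$ is computable to any precision and continuous in the distribution. By Theorem 1, a search through such distributions finds one that exceeds the stated bound. Its labels are computed by a fixed program from the integer $\log n$, which has $O(\log\log n)$ bits. ∎

## 3 DEFINITIONS AND TERMINOLOGY

Throughout this section $d$ is finite.

### 3.1 Patterns, Ranks, and Dominance

A *pattern* is a partial function from $X$ to $\{\pm1\}$. The next lemma is assembled from known ideas: the good families of Malliaris and Shelah [12], the fact that their majority votes have higher rank, as used by Moran and Yan [14], and Bhaskar's link between ranks and tree growth [7]. The appendix proves the form that we need.

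**Lemma 1 (Ranks).** *There are integers $0\le\kappa\le d$ and $K\ge1$, with $\Pi^*(n)\ge\binom n{\le\kappa}$ for all $n$, such that the following holds. For every finite $X$ there are a set $\mathcal U$ of models and a rank function $r:\mathcal U\to\{0,\dots,\kappa\}$ for which:*

1. *$\mathcal U$ contains $\mathcal H|_X$ and has VC dimension at most $d$;*
2. *among the members of $\mathcal U$ extending any given pattern, at most $K$ have the largest rank.*

If a pattern $\pi$ has an extension in $\mathcal U$, let $r(\pi)$ be the largest rank of such an extension. Branch repeatedly on a point where two extensions of that rank differ. This produces at most $K$ patterns, which we call the *cells* of $\pi$. Every model extending $\pi$ extends exactly one cell. Every cell has exactly one extension of rank $r(\pi)$, which we call its *leader*. We fix the cells of each pattern once and for all.

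**Definition 3 (Dominance).** For real $\tau\ge1$, a model $u\in\mathcal U$ is **$\tau$-dominant** on $D$ if it minimizes $m_D(u)-\tau r(u)$ over $\mathcal U$.

A bonus for rank also appears in the private mechanism of [14]. For a $\tau$-dominant $u$ and every $g\in\mathcal U$,
$$m_D(g)-m_D(u)\ge\big\lceil\tau(r(g)-r(u))\big\rceil,\qquad m_D(u)\le m_D^*+\tau r(u).\tag{1}$$

### 3.2 Guessing a Model Without the Dataset

To bound the entropy of a dominant model, we try to guess it using only $\mathcal D$. The algorithm never runs this process.

**Definition 4 (Guessing Process).** Start with the empty pattern $\pi$ and repeat these steps.

1. Choose a cell of $\pi$, each with probability $1/K$, and stop with the remaining probability.
2. Announce the leader $g$ of that cell.
3. Draw $z\sim\mathcal D$ conditioned on $g$ misclassifying $z$. Let the new $\pi$ be the cell together with $z$.

The process also stops if $R(g)=0$, or if no member of $\mathcal U$ is consistent with the new $\pi$. Let $q(u)$ be the probability that $u$ is announced.

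Step 3 excludes the leader, so $r(\pi)$ strictly decreases. Each model is therefore announced at most once, and
$$\sum_u q(u)\le\kappa+1.\tag{2}$$

**Theorem 2 (Dominant Models Are Guessable).** *Fix $\mathcal D$ and $u\in\mathcal U$, and put $c=\kappa-r(u)$. Let $\mathcal E$ be a set of datasets, of probability $p>0$, on which $u$ is $\tau$-dominant. For $D\in\mathcal E$, let $\Lambda=\Lambda(D)\ge1$ satisfy*
$$nR(g)\le\Lambda\cdot\Big(m_D(g)-m_D(u)-\big\lceil\tau(r(g)-r(u))\big\rceil+1\Big)\tag{3}$$
*for all $g\in\mathcal U$ with $r(g)>r(u)$. Then*
$$\ln\frac1{q(u)}\le\ln K+c\,\mathbb E\big[\ln(eK\Lambda)\,\big|\,\mathcal E\big]+\frac1\tau\ln\frac1p .$$

By (1), the choice $\Lambda=n$ always satisfies (3). The idea of the proof is to divide the information $\ln(1/p)$ among the examples, and then to reach $u$ using examples that carry only a $1/\tau$ share of it.

*Proof.* Let $P$ be the law of $D$ given $\mathcal E$. Define
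$$\rho_i=\frac{P(Z_i\mid Z_1,\dots,Z_{i-1})}{\mathcal D(Z_i)},\qquad w_i=\max\{\ln\rho_i-1,\,0\}.$$
For all $\rho\ge0$ we have $\rho\max\{\ln\rho-1,0\}\le\rho\ln\rho-\rho+1$. Integrating against $\mathcal D$ and using the chain rule gives
$$\mathbb E_P\sum_i w_i\le D_{\mathrm{KL}}(P\,\|\,\mathcal D^n)=\ln\frac1p.\tag{4}$$

A *replay* on $D$ is a run of the guessing process up to the announcement of $u$, together with indices $i_1,\dots,i_k$ such that its draws are $Z_{i_1},\dots,Z_{i_k}$. The indices are distinct, because each leader is correct on all earlier draws. If $g_1,\dots,g_k$ are the leaders announced before $u$, give the replay the weight
$$K^{-(k+1)}\prod_{l=1}^k\frac1{nR(g_l)\,\rho_{i_l}}.$$
Let $\Sigma(D)$ be the total weight of all replays on $D$.

*Upper bound on $\Sigma$.* For fixed examples $z_1,\dots,z_k$ and fixed distinct indices,
$$\mathbb E_P\prod_l\frac{\mathbf 1[Z_{i_l}=z_l]}{\rho_{i_l}}\le\prod_l\mathcal D(z_l).$$
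Indeed, $\mathbb E_P\big[\mathbf 1[Z_i=z]/\rho_i\mid Z_1,\dots,Z_{i-1}\big]\le\mathcal D(z)$, and we apply this from the largest index down. Summing over the at most $n^k$ index sequences, and then over runs, gives
$$\mathbb E_P\,\Sigma(D)\le q(u).\tag{5}$$

*Lower bound on $\Sigma$.* Fix $D$ in the support of $P$. Sort the $w_i$ as $w_{(1)}\ge w_{(2)}\ge\cdots$, padding with zeros, and put $v_j=w_{(\lceil\tau j\rceil)}$. Suppose that $u$ extends $\pi$ and $r(\pi)\le r(u)+j$. We claim that the replays started from $\pi$ have total weight at least
$$K^{-1}\prod_{l=1}^j\big(eK\Lambda e^{v_l}\big)^{-1}.$$

We use induction on $j$. Each factor is at most one, so we may assume $r(\pi)=r(u)+j$. Choose the cell that $u$ extends. If $j=0$, its leader is $u$ and the claim holds.

Otherwise its leader $g$ has rank $r(u)+j$. There are at least $m_D(g)-m_D(u)$ indices at which $g$ is wrong and $u$ is right. At most $\lceil\tau j\rceil-1$ of them have $w_i>v_j$. By (3), at least $nR(g)/\Lambda$ remain, and each of these has $\rho_i\le e^{1+v_j}$. Together they give this round a weight of at least $(eK\Lambda e^{v_j})^{-1}$. Each leads to a pattern of smaller rank that $u$ extends, which proves the claim.

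Since the sorted sequence is nonincreasing, $\tau v_j\le\int_{\tau(j-1)}^{\tau j}w_{(\lceil s\rceil)}\,ds$. Hence $\sum_jv_j\le\frac1\tau\sum_iw_i$. The claim for the empty pattern and $j=c$ now gives
$$-\ln\Sigma(D)\le\ln K+c\ln(eK\Lambda)+\frac1\tau\sum_iw_i .$$
By (5) and Jensen's inequality, $-\ln q(u)\le\mathbb E_P[-\ln\Sigma(D)]$. Applying (4) finishes the proof. ∎

## 4 ALGORITHM CAPACITY BOUNDS

### 4.1 Upper Bounds

Let $Q_u$ be the law of the model obtained from $u$ by flipping its value at each point independently with probability $1/(n+1)$. Let $F_D=\{g:m_D(g)\le m_D^*\}$. Our algorithm has two steps.

1. **Select** a $\tau$-dominant model $U$, breaking ties in a fixed order.
2. **Repair** it by drawing $G$ from $Q_U$ conditioned on $F_D$.

The algorithm fits $\mathcal H$ by construction. Let $V$ be any function of $D$ that determines $U$. Then $I(G;D)\le H(V)+I(G;D\mid V)$, and the last term is at most the expected divergence of $P_{G|D}$ from $Q_U$. Therefore
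$$I(G;D)\le H(V)+\mathbb E\ln\frac1{Q_U(F_D)}.\tag{6}$$
For any $s$ distinct training points,
$$Q_u(\text{these points, and no other training points, are flipped})\ge e^{-1}(n+1)^{-s}.\tag{7}$$

**Theorem 3 (Logarithmic Capacity).** *If $d<\infty$, then $C_{\mathcal H}(n)\le2\kappa\log n+O(1)$.*

*Proof.* Take $\tau=2$ and $V=U$. Apply Theorem 2 with $\Lambda=n$ to each event $\{U=u\}$, and average over $u$. By (2) and Gibbs' inequality,
$$H(U)\le\mathbb E\ln\frac{\kappa+1}{q(U)}\le\ln\big(K(\kappa+1)\big)+\mathbb E[\kappa-r(U)]\ln(eKn)+\tfrac12H(U).$$
Since $H(U)$ is finite, it follows that
$$H(U)\le2\,\mathbb E[\kappa-r(U)]\ln(eKn)+2\ln\big(K(\kappa+1)\big).$$

Training errors add over distinct points. So a model with more than $m_D^*$ errors can be improved by flipping one training point. By (1), at most $2r(U)$ flips bring $U$ into $F_D$. Then (7) gives $-\ln Q_U(F_D)\le2r(U)\ln(n+1)+1$. Substituting both bounds into (6),
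$$I(G;D)\le2\kappa\ln(eKn)+2\ln\big(K(\kappa+1)\big)+1.\qquad∎$$

**Note:** Taking $b=d+1$ in the proof of Lemma 1 gives $K=(2d+2)^d$ and ranks at most $d$. Hence $C_{\mathcal H}(n)\le2d\log n+O(d^2\log(d+1))$ for $d\ge1$, with an absolute constant.

The factor two can be removed for noise-free labels. When about $m$ examples are misclassified, the repair step can choose which ones to correct, so a correction costs about $\log(n/m)$ bits. A round of guessing costs about $\log m$ bits. Taking $\tau\approx\log n/\log(n/m)$ balances these costs.

**Theorem 4 (Sharp Constant).** *If $d<\infty$, then $C^0_{\mathcal H}(n)\le\kappa\log n+O(\log\log n)$.*

### 4.2 Lower Bounds

**Theorem 5 (Cost of Rare Labels).** *Fix $k\ge1$. Suppose that for arbitrarily large finite sets $X$ there is a label $y$ such that every $k$-subset of $X$ equals $\{x\in X:h(x)=y\}$ for some $h\in\mathcal H$. Then $C^0_{\mathcal H}(n)\ge k\log n-O_k(\log\log n)$.*

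For example, indicators of affine hyperplanes in $\mathbb Q^d$ have Littlestone dimension $d$. Points on the moment curve satisfy the hypothesis with $k=d$. By Theorems 4 and 5, this class has $C^0_{\mathcal H}(n)=d\log n\pm O(\log\log n)$.

For infinite dimension we can also determine exactly how much capacity is saved by underfitting. The proof uses the Ramsey method of Alon et al. [1] and Livni and Moran [11]. Its upper bound extends the random completion algorithm noted in [15]. Let $H_2$ denote binary entropy.

**Theorem 6 (Capacity–Underfitting Trade-off).** *Let $d=\infty$ and $0\le\alpha\le\frac12$. In Definition 1, replace fitting by the requirement that $\mathbb E\,m_D(G)\le m_D^*+\alpha n$ for every $D$. The required capacity is then exactly*
$$n\,\big(1-H_2(\alpha)\big).$$
*The lower bound uses only realizable distributions. For $\alpha=0$, the upper bound is attained by an algorithm that fits $\mathcal H$.*

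The gap between $O(\log n)$ and $n$ thus persists in the realizable setting of [6, 15]. Logarithmic growth is sometimes necessary there too.

**Proposition 1 (Realizable Lower Bound).** *Let $\mathcal H$ consist of the indicators of the rows and columns of $\mathbb N^2$. For $n\ge2$, every algorithm that fits $\mathcal H$ on an $n^2\times n^2$ grid has $I(G;D)\ge\frac1{2e}\log n-O(1)$ for some realizable distribution.*

## 5 CONCLUSION

The capacity required to match the best hypothesis of a class is bounded, logarithmic, or exactly one bit per example. Finiteness of the class and of its Littlestone dimension decide the case. For a computable algorithm, either of the unbounded cases forces overfitting on data of very low complexity.

Several finer questions remain. Our leading constant is optimal in the worst case for noise-free labels, but we do not determine it for each individual class. We do not know whether label noise can make the factor two in Theorem 3 necessary. For realizable distributions alone, we do not classify the rates below $\log n$. Finally, our algorithms use exhaustive search, and we make no claim about efficiency.

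## References

1. Alon, N., Livni, R., Malliaris, M., Moran, S.: Private PAC learning implies finite Littlestone dimension. STOC (2019)
2. Alon, N., Moran, S., Schefler, H., Yehudayoff, A.: A unified characterization of private learnability via graph theory. COLT (2024)
3. Anthony, M., Shawe-Taylor, J.: A result of Vapnik with applications. Discrete Applied Mathematics 47 (1993)
4. Balogh, J., Bollobás, B.: Unavoidable traces of set systems. Combinatorica 25 (2005)
5. Bashir, D., Montañez, G.D., Sehra, S., Sandoval Segura, P., Lauw, J.: An information-theoretic perspective on overfitting and underfitting. arXiv:2010.06076 (2020)
6. Bassily, R., Moran, S., Nachum, I., Shafer, J., Yehudayoff, A.: Learners that use little information. ALT (2018)
7. Bhaskar,ated S.: Thicket density. Journal of Symbolic Logic 86 (2021)
8. Ghazi, B., Golowich, N., Kumar, R., Manurangsi, P.: Sample-efficient proper PAC learning with approximate differential privacy. STOC (2021)
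9. Hanneke, S., Wang, J.: The optimal information complexity of VC learning. arXiv:2610.10600 (2026)
10. Littlestone, N.: Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. Machine Learning 2 (1988)
11. Livni, R., Moran, S.: A limitation of the PAC-Bayes framework. NeurIPS (2020)
12. Malliaris, M., Shelah, S.: Regularity lemmas for stable graphs. Transactions of the AMS 366 (2014)
13. Moran, S., Schefler, H., Shafer, J.: The Bayesian stability zoo. NeurIPS (2023)
14. Moran, S., Yan, C.: Nearly linear private learning of Littlestone classes. arXiv:2610.23160 (2026)
15. Nachum, I., Shafer, J., Yehudayoff, A.: A direct sum result for the information complexity of learning. COLT (2018)
16. Nikolaou, N.: What interpolators store and what they express. arXiv:2611.23630 (2026)
17. Pradeep, A., Nachum, I., Gastpar, M.: Finite Littlestone dimension implies finite information complexity. ISIT (2022)
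18. Steinke, T., Zakynthinou, L.: Reasoning about generalization via conditional mutual information. COLT (2020)
19. Xu, A., Raginsky, M.: Information-theoretic analysis of generalization capability of learning algorithms. NeurIPS (2017)

## APPENDIX: Supplementary Proofs

For any event $\mathcal E$ determined by $D$, the chain rule gives
$$I(G;D)\ge\Pr(\mathcal E)\,I(G;D\mid\mathcal E).\tag{8}$$

### Proof of Lemma 1 (Ranks)

Fix a finite $X$ and an integer $b\ge d+1$. Call $g$ a *center* of a set $\mathcal F$ of at least two models if, at each point, less than a $1/(2b)$ fraction of $\mathcal F$ disagrees with $g$. By a union bound:

($*$) Every pattern $\pi\subseteq g$ on at most $b$ points is extended by more than half of $\mathcal F$, and hence by at least two of its members.

Let $\mathcal U_0=\mathcal H|_X$, and let $\mathcal U_{t+1}$ be the set of centers of subsets of $\mathcal U_t$. Repeated use of ($*$) shows that every member of $\mathcal U=\bigcup_t\mathcal U_t$ agrees with a member of $\mathcal H$ on any $b$ points. So $\mathcal U$ has Littlestone dimension, and hence VC dimension, at most $d$.

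**Claim:** If $g\in\mathcal U_t$ extends $\pi$ and $|\pi|+s\le b$, then some tree of depth $s$ has at least $\binom s{\le t}$ paths consistent with members of $\mathcal H$ that extend $\pi$.

If $s=0$ or $t=0$, one member of $\mathcal H$ extending $\pi$ suffices. Otherwise ($*$) gives a model $g'\in\mathcal U_{t-1}$ that extends $\pi$ and differs from $g$. Put a point of disagreement at the root. Apply induction to $g$ on one side and to $g'$ on the other. This gives $\binom{s-1}{\le t}+\binom{s-1}{\le t-1}=\binom s{\le t}$ paths, proving the claim.

Taking $s=d+1$ shows that $\mathcal U_{d+1}$ is empty. Let $\kappa_b\le d$ be the largest $t$ for which $\mathcal U_t$ is nonempty for some finite $X$, and let $\kappa=\min_b\kappa_b$. For any $n$, the claim with $b\ge n$ gives $\Pi^*(n)\ge\binom n{\le\kappa}$. Now fix $b$ attaining the minimum, and define
$$r(g)=\max\{t:g\in\mathcal U_t\},\qquad K=(2b)^d.$$

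Any set of more than $(2b)^j$ models with Littlestone dimension at most $j$ has a subset with a center. This is vacuous for $j=0$. For $j\ge1$, if the set itself has no center, some point splits it into two parts that each contain at least a $1/(2b)$ fraction. One part has dimension at most $j-1$, and induction applies to it.

Suppose that more than $K$ models of rank $t$ extend a pattern. Then some subset of them has a center. That center extends the pattern and lies in $\mathcal U_{t+1}$, so $t$ is not the largest rank. ∎

### Proof of Theorem 4 (Sharp Constant)

Theorem 3 covers $\kappa=0$, so assume $\kappa\ge1$. Put $\ell=\ln n$, and let $n$ be large in terms of $d$ and $K$.

Let $M\in\{1,2,4,\dots\}$ be the least power of two exceeding $m_D^*$. Then $M\le2n$, and $M$ takes at most $2\ell$ values. Define
$$L=\ln(n\ell^8),\qquad\beta=\ln(n\ell^3/M),\qquad\tau=L/\beta.$$
For large $n$ we have $L\le2\ell$ and $\beta\ge2\kappa$. Therefore
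$$\kappa\tau\le\ell,\qquad1-\frac1\tau=\frac{\ln(M\ell^5)}L\ge\frac1L.\tag{9}$$
Run the algorithm of Section 4.1 with this $\tau$, and set $V=(U,M)$. Let $\mathcal D$ be noise-free.

*Cost of repair.* We show that
$$-\ln Q_U(F_D)\le r(U)L+1.\tag{10}$$
Put $t=m_D(U)-m_D^*$, so that $t\le\tau r(U)\le\ell$. If $t\le0$, use (7) with no flips. Otherwise $r(U)\ge1$. If some misclassified point occurs at least $t$ times in $D$, flipping it suffices, and (7) again gives (10).

In the remaining case, let $B$ be the set of distinct misclassified points. Since $m_D(U)\ge m_D^*+1\ge M/2$, we have $|B|\ge M/(2\ell)$. Put $s=\min\{t,|B|\}$. Because labels are noise-free, flipping any $s$ points of $B$ brings $U$ into $F_D$. By (7),
$$Q_U(F_D)\ge\frac1e\binom{|B|}s(n+1)^{-s}\ge\frac1e\left(\frac{M}{2\ell^2(n+1)}\right)^{s}\ge e^{-1-s\beta}.$$
As $s\beta\le\tau r(U)\beta=r(U)L$, this proves (10).

*Cost of selection.* We use the relative VC inequality [3]. For a class with ordinary growth function $\Pi$, it states that
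$$\Pr\Big[\exists g:\ R(g)-m_D(g)/n>\varepsilon\sqrt{R(g)}\Big]\le4\,\Pi(2n)\,e^{-n\varepsilon^2/4}.$$
Call $D$ *typical* if $nR(g)\le2m_D(g)+\ell^2$ for all $g\in\mathcal U$. A violation implies $nR(g)-m_D(g)>\ell\sqrt{nR(g)}$. Taking $\varepsilon=\ell/\sqrt n$ and using Sauer's lemma, $D$ is atypical with probability at most $4(2n+1)^de^{-\ell^2/4}\le1/n$.

Fix a value $v=(u,M)$ of probability $p_v>0$, with $c=\kappa-r(u)\ge1$. Let $a_v$ be the probability that $D$ is atypical given $V=v$. Write $\Delta\ge1$ for the parenthesized quantity in (3). By (1) and (9),
$$m_D(g)\le\Delta+m_D^*+\tau r(g)\le\Delta+M+\ell.$$
So (3) holds with $\Lambda=2M\ell^2$ on typical datasets. Use $\Lambda=n$ on the others. Since $2eK\le\ell$, Theorem 2 gives
$$\Big(1-\frac1\tau\Big)\ln\frac1{p_v}\le c\ln(M\ell^3)+\ln\frac{Kq(u)}{p_v}+\kappa\ell a_v .$$
Now use $\ln x\le\ln(\ell^2)+x/\ell^2$, together with $c\ge1$ and (9). This yields
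$$\ln\frac1{p_v}\le cL+L\left(\frac{Kq(u)}{\ell^2p_v}+\kappa\ell a_v\right).$$

Multiply by $p_v$ and sum over these $v$. We have $\sum_vq(u)\le2\ell(\kappa+1)$ by (2), and $\sum_vp_va_v\le1/n$. The terms after $cL$ therefore contribute $O(1)$.

At most $K$ models have rank $\kappa$, so at most $2K\ell$ values of $V$ have $c=0$. They contribute at most $\ln(2K\ell)+1$ to the entropy. Hence
$$H(V)\le L\,\mathbb E[\kappa-r(U)]+O(\ln\ell).$$
Combining this with (10) in (6) gives $I(G;D)\le\kappa L+O(\ln\ell)=\kappa\ln n+O(\ln\ln n)$. ∎

### Proof of Theorem 5 (Cost of Rare Labels)

By symmetry take $y=+1$. Let $n$ be large and $|X|=N\ge n+k$. Put $p=(\ln n)/n$ and $e^\lambda=(1-p)/p$. Label the points of $X$ independently, each positive with probability $p$. Call this labeling $f$, and let $\mathcal D_f$ be uniform on the labeled points.

Let $T$ be the number of positive examples in $D$, and define
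$$\Gamma(g,D)=\sum_iy_i\,\mathbf 1[g(x_i)=1]=T-m_D(g).$$
Some $k$-subset of $X$ covers at least $\min\{T,k\}$ positive examples and no negative ones. So every fitting algorithm has $\Gamma(G,D)\ge\min\{T,k\}$.

Let $\xi_x=e^\lambda$ if $f(x)=1$, and $\xi_x=-1$ otherwise. For fixed $f$ and $g$, the inequality $\ln(1+t)\le t$ gives
$$\ln\mathbb E_D\,e^{\lambda\Gamma(g,D)}\le\psi_f(g):=(1-e^{-\lambda})\frac nN\sum_{x:\,g(x)=1}\xi_x .$$
The Donsker–Varadhan inequality then shows that, under $\mathcal D_f$,
$$I(G;D)\ge\mathbb E\big[\lambda\Gamma(G,D)-\psi_f(G)\big].$$

Average over $f$. Given $(D,G)$, each $\xi_x$ with $x$ outside the sample has mean zero. Thus $\mathbb E\,\psi_f(G)\le n^2e^\lambda/N$. For every fitting algorithm, some $f$ therefore has
$$I(G;D)\ge\lambda\,\mathbb E\min\{T,k\}-n^2e^\lambda/N,$$
where the expectation is over both $f$ and $D$.

As $N\to\infty$, the law of $T$ tends to $\mathrm{Bin}(n,p)$. Under that law, $\Pr[T<k]=o(1/\ln n)$. Since $\lambda=\ln n-\ln\ln n-o(1)$, the theorem follows. ∎

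### Proof of Theorem 6 (Capacity–Underfitting Trade-off)

*Upper bound.* Give each distinct training point its majority label, and flip that label independently with probability $\alpha$. Label all other points independently and uniformly. The expected number of training errors is at most $m_D^*+\alpha n$, and for $\alpha=0$ the algorithm fits $\mathcal H$. For every $D$, its divergence from the uniform distribution on models is at most $n(1-H_2(\alpha))$ bits. This bounds the capacity.

*Lower bound.* We may assume $\alpha<\frac12$. Fix a small $\eta>0$, an integer $k$ with $e^{-n}k\eta^2/2>n$, and an even integer $s\ge\max\{2^{k+1}+n,\,2n^2/\eta\}$.

By a theorem of Shelah and Hodges (see [1, Theorem 3]), a class of infinite Littlestone dimension realizes all thresholds on arbitrarily large ordered finite sets. Take such a set $X$, large in terms of $n$, $\eta$ and $s$. Consider any algorithm on $X$ that meets the requirement. We may assume that $I(G;D)\le n$ nats for every realizable distribution, since otherwise we are done.

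For an $n$-subset $S\subseteq X$ and $0\le j\le n$, label the $j$ smallest points of $S$ negative and the rest positive. Let $G_{S,j}$ be the output on these examples in uniformly random order.

Color each $(n+1)$-subset $S'$ by the probabilities $\Pr[G_{S'\setminus\{x\},j}(x)=1]$, indexed by $j$ and the position of $x$ in $S'$, and rounded to within $\eta$. Ramsey's theorem gives an $s$-point set $X'\subseteq X$ and numbers $p_{i,j}\in[0,1]$ such that
$$\big|\Pr[G_{S,j}(x)=1]-p_{i,j}\big|\le\eta$$
whenever $S\subseteq X'$, $x\in X'\setminus S$, and exactly $i$ points of $S$ lie below $x$.

**Claim:** $|p_{i-1,j}-p_{i,j}|\le3\eta$ for all $1\le i\le n$ and all $j$.

Suppose this fails for some $i,j$. Let $S_0$ consist of the $i-1$ smallest and $n-i$ largest points of $X'$. Arrange $2^{k+1}-1$ of the remaining points as a complete binary search tree. Let $J$ be a uniformly random leaf, and put $G_J=G_{S_0\cup\{J\},j}$.

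Condition on the path to $J$ reaching an internal node $x$. The next turn is a fair bit, and $\Pr[G_J(x)=1]$ differs by more than $\eta$ between its two values. By Pinsker's inequality, $G_J$ carries at least $\eta^2/2$ nats about that bit. The chain rule gives $I(G_J;J)\ge k\eta^2/2$.

Now let $\mathcal D$ put mass $1/n$ on each point of $S_0$, and spread mass $1/n$ uniformly over the leaves. Use the labels that define $G_J$. All leaves have the same label, so $\mathcal D$ is realizable. With probability $n!/n^n\ge e^{-n}$, the dataset consists of $S_0$ and one leaf. On that event the output is distributed as $G_J$. By (8), $I(G;D)>n$, a contradiction. This proves the claim.

Finally, let $\mathcal D$ be uniform on $X'$, with the lower half negative and the upper half positive. The training points are distinct except with probability $n^2/s$. Condition on a set of distinct training points, $j$ of which are negative. By the claim, every other point is labeled positive with probability within $(3n+1)\eta$ of $p_{0,j}$. Since the true labels are balanced,
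$$\mathbb E\,R(G)\ge\tfrac12-(3n+1)\eta-\tfrac ns-\tfrac{n^2}s\ge\tfrac12-(3n+2)\eta.$$

Write $\mathrm{kl}$ for the divergence between Bernoulli laws. Independence of the examples, data processing, and convexity give
$$I(G;D)\ge\sum_iI(G;Z_i)\ge n\,\mathrm{kl}\big(\mathbb E\,m_D(G)/n\ \big\|\ \mathbb E\,R(G)\big).$$
For small $\eta$, this is at least $n\,\mathrm{kl}\big(\alpha\,\|\,\frac12-(3n+2)\eta\big)$. Letting $\eta\to0$ gives $n(1-H_2(\alpha))$ bits. ∎

### Proof of Proposition 1 (Realizable Lower Bound)

Draw $n$ independent uniform grid points. Label a uniformly chosen one, $(a,b)$, positive and the others negative. Let $W$ record the negative examples and their positions. Then $a$, $b$ and $W$ are independent.

Let $\mathcal E$ be the event that no negative example lies in row $a$ or column $b$, so $\Pr(\mathcal E)\ge1-2/n$. Let $G'=G$ on $\mathcal E$, and let $G'$ be a blank symbol otherwise.

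A fixed model that is positive on a fraction $t$ of the grid labels this dataset correctly with probability $t(1-t)^{n-1}\le1/n$. The model $G'$ labels it correctly on $\mathcal E$. By data processing, $I(G';a,b,W)\ge\ln n-O(1)$.

Independence gives $I(G';a)\le I(G';a,W\mid b)$. Hence
$$I(G';b,W\mid a)+I(G';a,W\mid b)\ge\ln n-O(1).$$
By symmetry, assume the first term is the larger. Conditioning on the indicator of $\mathcal E$ loses at most one bit. So some row $a$ has $I(G;D\mid a,\mathcal E)\ge\frac12\ln n-O(1)$.

Let $\mathcal D$ spread mass $1/n$ uniformly on that row, labeled positive, and the rest uniformly off it, labeled negative. This distribution is realizable. With probability at least $e^{-1}(1-1/n)$, the dataset has exactly one positive example and no negative example in its column. Conditioned on this event, $D$ has the law just analyzed. Applying (8) completes the proof. ∎

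### Proof of Theorem 1 (Capacity Trichotomy)

For (a), an empirical risk minimizer has at most $|\mathcal H|$ outputs. Part (c) is Theorem 6 with $\alpha=0$. The upper bounds in (b) follow from Theorems 3 and 4, because Lemma 1 gives $\kappa\log n\le\log\Pi^*(n)+O(1)$. The final assertion is the hyperplane example of Section 4.2.

For the lower bound in (b), we use a standard argument on unavoidable traces; compare [4]. Start with the infinite class $\mathcal H_0=\mathcal H$. At step $i$, choose a point $x_i$ on which the members of $\mathcal H_{i-1}$ do not all agree. Choose $y_i$ so that
$$\mathcal H_i=\{h\in\mathcal H_{i-1}:h(x_i)=y_i\}$$
is infinite, and choose $h_i\in\mathcal H_{i-1}\setminus\mathcal H_i$. Then $h_i(x_j)=y_j$ for $j<i$, and $h_i(x_i)=-y_i$.

By Ramsey's theorem, pass to an infinite subsequence on which every $y_i$ equals the same label $y$, and $h_i(x_j)$ has the same value for all $i<j$. If that value were $-y$, the class would contain arbitrarily many thresholds, and binary search would give $d=\infty$. So the value is $y$. Thus $h_i(x_j)=-y$ exactly when $i=j$, and Theorem 5 applies with $k=1$. ∎
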